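\documentclass[aps,reprint,amsmath,amssymb]{revtex4-1}
\usepackage{bm}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Dissipation induced by keeping the best trial in self-tuning transduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent A probe can tune its coupling to a signal by trying new values and keeping the one with the best measured balance of information and dissipation. We ask where this rule leads as the number $N$ of trials grows, when observation windows are independent and the stored score is never measured again. If the probe only tries to lower its entropy production, the fluctuation theorem drives its true dissipation per window to $k_B\ln N$. This holds arbitrarily far from equilibrium, provided that entropy production self-averages and the trials explore that level. The same value is a floor when a noiseless reward increasing with dissipation is added. For the linear transducer of Nicoletti and Busiello, scored by mean information and measured entropy production, an unconstrained coupling diverges as $\sqrt{\ln N}$ at any fixed window, with an explicit limit law independent of the weight given to information. With their original score, bounded couplings and long windows, we find the coefficient of $\ln N$ in the phase where transduction should be off. Away from a critical surface, it is either zero or at least one.
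\end{abstract}

\maketitle

\noindent A sensor that sets its own parameters must judge them from short, noisy trajectories. Nicoletti and Busiello \cite{NB} studied this problem for a probe that learns about a hidden bath through a membrane. Their probe changes its coupling at random, measures information and dissipation for a time $T$, and keeps the change if the balance improves. In simulations it approaches the optimum of the averaged balance as $T$ grows, and the rule has since been applied to chemical sensors \cite{NDB}. The role of the other resource, the number $N$ of trials, has to our knowledge not been examined. It is known that the winner of a noisy competition is overvalued \cite{SW}, and that this can alter, or even reverse, the progress of optimization and evolution \cite{AB,JAH,MPST}. In those works the noise is a modeling choice. For entropy production it is constrained by the fluctuation theorem \cite{Crooks,Seifert}. For a fixed system, that constraint controls negative fluctuations \cite{MK,NRJ} and implies that typical time-reversed trajectories appear only after a number of samples exponential in the dissipation \cite{Jarzynski,CD}.

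In this Letter, we determine what the constraint does when the samples also choose the system. We first show that a probe minimizing its measured entropy production is equivalent to one that maximizes it and overlooks some trials. We then prove that, under two general conditions, its dissipation per window approaches $\ln N$ (we set $k_B=1$). Next, we solve the limit of many trials at fixed $T$ for the transducer of Ref.~\cite{NB}, scored by its mean information and its own entropy production. Finally, we treat the original score of Ref.~\cite{NB}, in which the information fluctuates and the dissipation is only the apparent one. Longer proofs are in the Supplemental Material below.

The model consists of a hidden bath $\eta$, a membrane $x$, and a probe $y$,
\begin{align}
\dot y&=-y+ax+\sqrt2\,\xi_y,\nonumber\\
\dot x&=-x+\sigma\eta+\sqrt2\,\xi_x,\label{model}\\
\theta\dot\eta&=-\eta+\sqrt{2\theta}\,\xi_\eta,\nonumber
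\end{align}
with independent unit white noises. At stationarity $y=aw+n$, where $\dot w=x-w$ and $n$ is an independent Ornstein--Uhlenbeck process of unit rate and variance. Put $V=\langle x^2\rangle$, $W=\langle w^2\rangle=\langle xw\rangle$ and $q=\langle\dot w^2\rangle=V-W$. The stationary covariance equations give
\begin{equation}
V=1+\frac{\sigma^2\theta}{1+\theta},\qquad q=\frac{\theta+V}{2(1+\theta)}.
\end{equation}
The information shared with the membrane and the mean dissipation induced by the coupling in one window are
\begin{equation}
I_{xy}=\frac12\ln\Big(1+\frac{a^2W^2}{V+a^2Wq}\Big),\quad \Sigma(a)=Tqa^2.
\label{means}
\end{equation}

The adaptive rule starts from $a=0$ and a score measured there. At each trial the probe proposes $a'=a+\Delta a$, with $\Delta a$ a centered Gaussian of variance $\sigma_a^2$. It observes an independent stationary window at coupling $a'$ and computes a score $\ell$. If $\ell$ exceeds the stored score, it stores $a'$ and $\ell$. We read the rule of Ref.~\cite{NB} as never measuring the stored score again. We call $a_N$ the coupling held after $N$ trials and write $L=\ln N$. A strategy $0\le\lambda<1$ weighs information against dissipation in the ratio $\mu=\lambda/(1-\lambda)$.

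Although $\eta$ is hidden, the probe can measure its own entropy production. This is its heat plus the change of $-\ln p(y\,|\,\text{past of }x)$:
\begin{align}
s&=\int_0^T(ax-y)\circ dy+\tfrac12(n_T^2-n_0^2)\nonumber\\
&=a^2A+a\int_0^T\dot w\,(dn-n\,dt),
\label{s}
\end{align}
where $A=\int_0^T\dot w^2dt$. The process $\dot n-n$ has constant spectral density $2$, so it is a white noise, independent of $x$. Given the membrane trajectory, $s$ is therefore Gaussian with mean $a^2A$ and variance $2a^2A$, as for a dragged trap \cite{MJ}. Hence $\langle s\rangle=\Sigma(a)$, and
\begin{equation}
P_a(-s\in dz)=e^{-z}P_a(s\in dz).
\label{FT}
\end{equation}
We first consider the score
\begin{equation}
\ell=r(a)-s,
\label{score}
\end{equation}
where the reward for the transducer is $r=\mu TI_{xy}$. For $\lambda=0$ the initial coupling is already optimal, so every accepted move is a mistake. These mistakes have a simple structure.

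\medskip\noindent\textbf{Theorem 1.} \emph{Take any family of systems obeying Eq.~\eqref{FT}, any proposal rule, $r=0$, and an initial system with $s\equiv0$. The sequence $(a_N)$ has the same law as for a probe that seeks the largest $s$, but accepts each new record only with probability $e^{-s}$.}

\medskip Indeed, both stored scores start at zero. At a stored score $Z\ge0$ and a proposal $a'$, the first probe moves to a score in $dz$, $z>Z$, with probability $P_{a'}(-s\in dz)$. The second does so with probability $e^{-z}P_{a'}(s\in dz)$, which is the same.

The second probe climbs until $e^{-s}$ is of order $1/N$. To make this precise, consider any family obeying Eq.~\eqref{FT}, with $\Sigma(a)=\langle s\rangle_a$. The window, the family and the proposals may depend on $N$, and the proposals may depend on the whole past. We make two assumptions.

(H1) \emph{Self-averaging.} For a constant $C$ independent of $a$ and $N$, and all $t>0$,
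\begin{equation}
P_a\big(|s-\Sigma(a)|\ge t\big)\le2e^{-t^2/[C(\Sigma(a)+t)]}.
\end{equation}

(H2) \emph{Exploration.} For each small $\epsilon>0$, every proposal has $\Sigma/L\in[1-2\epsilon,1-\epsilon]$ with conditional probability at least $N^{-o(1)}$, uniformly in the past.

\medskip\noindent\textbf{Theorem 2.} \emph{Assume Eq.~\eqref{FT}, (H1) and (H2), and use the score \eqref{score}. If $r=0$, then}
\begin{equation}
\Sigma(a_N)/\ln N\to1\quad\text{\emph{in probability.}}
\label{law}
\end{equation}
\emph{If $r$ is any nondecreasing function of $\Sigma$, then $P[\Sigma(a_N)\le(1-\delta)\ln N]\to0$ for every $\delta>0$.}

\medskip Condition (H1) holds for the transducer with $|a|\le a_{\max}$, and for every finite connected Markov network with forward and backward rates bounded above and below. For the bounded transducer, (H2) holds whenever $\ln T\ll\ln N\le\max_a\Sigma(a)$, and likewise for networks with a proposal density bounded below. In particular $\ln N$ may be proportional to $T$, so the selected system can be far from equilibrium.

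The mechanism builds on Jarzynski's picture of rare trajectories \cite{Jarzynski}. The lowest of $N$ readings comes from a system that was seen running backward. The best such reading belongs to the most dissipative system that can do so once in $N$ trials. When information increases with dissipation, as in Eq.~\eqref{means}, no strategy $\lambda$ can then hold the probe on the part of the Pareto front below the rate $(\ln N)/T$.

With unconstrained couplings and a fixed window, neither (H1) nor (H2) holds. The probe must reach large couplings by small steps, and $A$ keeps fluctuating. This limit can nevertheless be solved. Let $f$ be the probability density of $A$.

\medskip\noindent\textbf{Theorem 3.} \emph{For the transducer with $a\in\mathbb R$, Gaussian proposals and the score \eqref{score}, fix $T,\theta,\sigma_a>0$, $\sigma$, and $0\le\lambda<1$. As $N\to\infty$,}
\begin{equation}
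\frac{\Sigma(a_N)}{\ln N}\to\frac{\langle A\rangle}{R}\quad\text{\emph{in distribution,}}
\end{equation}
\emph{where $R>0$ has a density proportional to}
\begin{equation}
\sqrt R\,f(R)^2\,e^{-1/(2\sigma_a^2R)}.
\label{limit}
\end{equation}

Thus the coupling diverges as $\sqrt{\ln N}$, however long the window. The strategy $\lambda$ has dropped out of Eq.~\eqref{limit}: a probe that ignores information ends with the same statistics as one that values it highly.

The score of Ref.~\cite{NB} differs from Eq.~\eqref{score}. Up to a positive factor, and with dissipation entering as a penalty, it is
\begin{equation}
\ell_{\rm tr}=\mu\int_0^T\ln\frac{p(x,y)}{p(x)p(y)}\,dt-\int_0^T\bm b\circ d\bm X.
\label{tr}
\end{equation}
Here $\bm X=(x,y)$, and $\bm b$ is the force on $\bm X$ averaged over $\eta$ at fixed $\bm X$. The last integral is an apparent heat, which need not obey Eq.~\eqref{FT}. Define
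\begin{align}
\mu_c&=\frac{2q^2(V+1)}{W^2},& g&=\frac{q(V+1)}{V},\nonumber\\
\chi&=\frac{1+4\gamma^2q/W}{(1-\gamma)^2},& \rho&=g(1-\gamma)\chi,
\label{constants}
\end{align}
with $\gamma=\mu/\mu_c$. For $\gamma<1$ the mean score is maximal only at $a=0$, so transduction should be off. The number $g$ is the ratio of apparent to true dissipation at weak coupling.

\medskip\noindent\textbf{Theorem 4.} \emph{Use the score \eqref{tr} and Gaussian proposals, with $\sigma,\theta,\sigma_a$ and $\lambda<1$ fixed.}

\emph{(a) If $T$ is fixed and $a\in\mathbb R$, there is $a_*>0$ such that, almost surely, $|a_N|>a_*$ for all large $N$.}

\emph{(b) Suppose that $\gamma<1$, that proposals with $|a|>a_{\max}$ are rejected, and that $T\to\infty$ with $\ln T\ll\ln N\ll T$. Then, in probability,}
\begin{equation}
\frac{\Sigma(a_N)}{\ln N}\to
\begin{cases}\chi\ge1,&\rho>1,\\[2pt] 0,&\rho<1.\end{cases}
\end{equation}

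Part (a) says that a persistent probe does not stay decoupled, even when decoupling is optimal. The transition in (b) is a competition between two kinds of lucky reading. One is a sustained fluctuation of a coupled probe. The other is a large displacement at the end of the window, which affects heat even at zero coupling \cite{vZC}. The hidden bath helps decide between them, because $\rho\ge g$ and
\begin{equation}
g-1=\frac{(V-1)(V-\theta)}{2(1+\theta)V}.
\end{equation}
If $\sigma^2>\max(0,\theta-1/\theta)$, the coefficient is therefore $\chi$ for every $\gamma<1$. The same holds for every bath if $\lambda\ge4/5$, which includes the value $0.9$ used in Ref.~\cite{NB}. Indeed, $g\le1$ means $qV\le W$, and then $\mu_c\le2(V+1)/V^2\le4$. The coefficient $\chi$ equals one at $\lambda=0$ and diverges at the onset of transduction.

In summary, more trials can make a self-tuning probe worse, by an amount that thermodynamics fixes. Under the conditions of Theorem 2, the number of trials sets a floor $(\ln N)/T$ on the dissipation rate. This floor is small for long windows and moderate $N$, so there is no conflict with the simulations of Ref.~\cite{NB}. The effect also differs from dissipative adaptation \cite{PME}, where dissipation makes a history more likely. Here it arises from selection against dissipation.

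Our results concern rules that retain a single reading. They do not cover rules that measure the stored coupling again, or the time-symmetric estimator of Ref.~\cite{NDB}. For the original score at fixed $T$, we have excluded a return to zero coupling but have not found the limit. Determining how often a probe must check its stored score to remove the floor is a natural next step.

\clearpage
\onecolumngrid
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Positive constants $c,C$ may change from line to line, except in the proof of Theorem 2, where $C$ is the constant of (H1). ``With high probability'' means with probability tending to one.

\section*{S1. The logarithmic law}

\emph{Proof of Theorem 2.} Fix $0<\delta<1$ and choose $\epsilon>0$ with $3\epsilon<\min\{\delta/2,\delta^2/(10C)\}$. Call a proposal good if $\Sigma/L\in[1-2\epsilon,1-\epsilon]$. By (H1), for large $N$ a good proposal has $s/L\in[1-3\epsilon,1-\epsilon/2]$ with probability at least $1/2$. Equation~\eqref{FT} then gives
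\[
P_a[-s\ge(1-3\epsilon)L]\ge\tfrac12N^{-1+\epsilon/2}.
\]
By (H2), the probability that no good trial reaches this level is at most $\exp(-N^{\epsilon/2-o(1)})$.

Now let $|\Sigma(a)-L|\ge\delta L$ and put $t=|\Sigma(a)-L|/2$. The interval $[(1-3\epsilon)L,(1+\epsilon)L]$ is at distance at least $t$ from $\Sigma(a)$, and $t^2/(\Sigma+t)\ge t^2/(L+3t)\ge\delta^2L/10$. Splitting at $(1+\epsilon)L$ and using Eq.~\eqref{FT} and (H1),
\[
P_a[-s\ge(1-3\epsilon)L]\le N^{-1-\epsilon}+2N^{-1+3\epsilon-\delta^2/(10C)}=o(1/N).
\]
So with high probability no such trial reaches the level, while some good trial does. If $r=0$, that good trial beats every trial with $|\Sigma-L|\ge\delta L$. If $r$ is nondecreasing in $\Sigma$, it still beats every trial with $\Sigma\le(1-\delta)L$, since their rewards are no larger. \hfill$\square$

\medskip\emph{(H1) for the transducer.} The Karhunen--Lo\`eve expansion gives $A=\sum_j\alpha_j\xi_j^2$, with independent standard Gaussians $\xi_j$. Each $\alpha_j$ is at most the supremum of the spectral density of $\dot w$, whatever $T$ is. For $|a|\le a_{\max}$ and $|\beta|$ below a fixed constant,
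\[
\ln\langle e^{\beta s}\rangle=-\tfrac12\sum_j\ln[1-2a^2(\beta+\beta^2)\alpha_j]\le\beta\Sigma+C\beta^2\Sigma.
\]
Chernoff's bound gives (H1).

\medskip\emph{(H1) for networks.} Fix a finite connected graph with rates $k_{ij},k_{ji}\in[1/K,K]$ on each edge, and let $T\ge1$. The stationary probabilities $p_i$ are bounded below. The entropy production $s$ is the sum over jumps of $d_{ij}=\ln(p_ik_{ij}/p_jk_{ji})$. It is the log-ratio of the probabilities of a path and its reverse, so Eq.~\eqref{FT} holds. With $d=\max|d_{ij}|\le C$, we have $\Sigma=T\sum_{i<j}(p_ik_{ij}-p_jk_{ji})d_{ij}\ge cTd^2$.

The Poisson equation $\sum_jk_{ij}(F_j-F_i+d_{ij})=\Sigma/T$ has a solution with $|F_i|\le Cd$. Then $s-\Sigma+F_{i(T)}-F_{i(0)}$ is the final value of a martingale with jumps bounded by $C$ and predictable quadratic variation at most $CTd^2\le C\Sigma$. By Bernstein's inequality for martingales \cite{vdG}, its modulus exceeds $t$ with probability at most $2e^{-t^2/[C(\Sigma+t)]}$. The boundary term is at most $C\sqrt\Sigma$ and is absorbed by enlarging $C$.

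\medskip\emph{(H2).} Let the parameters range over a fixed compact convex body in $\mathbb R^m$ containing an equilibrium point. Suppose that $\Sigma/T$ is a fixed Lipschitz function and that the proposal density is bounded below. If $L\le\max\Sigma$, some point has $\Sigma=(1-3\epsilon/2)L$, and all parameters within distance $c\epsilon L/T$ of it are good. For large $N$ they are proposed with probability at least $cT^{-m}$, which is $N^{-o(1)}$ when $\ln T\ll L$.

\section*{S2. Many trials at a fixed window}

We prove Theorem 3. By Eq.~\eqref{means}, $r$ is even, smooth and nondecreasing in $|a|$, with $r(0)=0$, a finite limit $r_\infty$, and $ar'(a)\to0$ at infinity. Let $\varphi$ be the density of $\Delta a$, and let
\[
G(a,z)=P_a(\ell>z),\qquad h(a,z)=-\partial_z\ln G(a,z).
\]

\emph{Step 1: the density of $A$.} In $A=\sum_j\alpha_j\xi_j^2$, order $\alpha_1\ge\alpha_2\ge\dots$. Infinitely many $\alpha_j$ are positive, because $\dot w=x-w$ has a Brownian component. The characteristic function $\prod_j(1-2i\alpha_jt)^{-1/2}$ thus decays faster than any power, uniformly in a strip around the real axis. So $f$ is smooth on $\mathbb R$, and $f,f'$ decay exponentially.

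The density of the first four terms is $t$ times a positive analytic function on $t\ge0$. The remaining sum is nonnegative, and is arbitrarily small with positive probability. By convolution, $f$ is positive on $(0,\infty)$ and nondecreasing near $0$.

If $\alpha_1$ has multiplicity $m$, then $e^{t/2\alpha_1}f(t)=c\int_0^tv^{m/2-1}\tilde f(t-v)\,dv$. Here $\tilde f$ is the exponentially tilted density of the other terms, and has the same smoothness and decay. After division by $t^{m/2-1}$, the integral tends to $\int\tilde f=1$ and its derivative tends to $\int\tilde f'=0$. Hence $f'/f\to-1/(2\alpha_1)$.

Let $\psi(v)=e^vf(e^v)>0$ be the density of $\ln A$. It follows that $\psi$ and $\psi'$ are bounded, that $\psi(v)\le Ce^{-v}$, and that for some $v_-<v_+$,
\begin{equation}
\psi'>0\ \text{ on }(-\infty,v_-],\qquad \psi'+\psi<0\ \text{ on }[v_+,\infty).
\label{signs}
\end{equation}

\emph{Step 2: the tail of the score.} Let $\bar\Phi$ be the standard Gaussian tail. For large $z$ and $a\ne0$, put $\zeta=z-r(a)$ and $v=\ln(\zeta/a^2)$. Conditioning on $a^2A=\zeta e^t$ gives
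\begin{equation}
G(a,z)=\int\psi(v+t)\,\bar\Phi\big(\sqrt{2\zeta}\cosh\tfrac t2\big)\,dt=M(\zeta)\,\psi_\zeta(v),\qquad\psi_\zeta=\psi*k_\zeta.
\end{equation}
Here $k_\zeta$ is the $\bar\Phi$ factor normalized to a probability density, and $M(\zeta)\sim e^{-\zeta}/\zeta$ by Laplace's method. The kernel $k_\zeta$ is even and log-concave, with $k_\zeta(0)=O(\sqrt\zeta)$ and $k_\zeta(t)\le k_\zeta(0)e^{-\zeta\sinh^2(t/2)}$.

For large $\zeta$, the signs in Eq.~\eqref{signs} also hold for $\psi_\zeta$, on $v\le v_--2$ and $v\ge v_++2$ respectively. To see the second, put $d=v-v_+-2\ge0$. Then
\[
(\psi_\zeta'+\psi_\zeta)(v)\le C\int_{d+2}^\infty k_\zeta-c\int_d^{d+1}k_\zeta.
\]
This is negative, because log-concavity gives $k_\zeta(t+1)/k_\zeta(t)\le k_\zeta(1)/k_\zeta(0)\to0$ for $t\ge0$. The first sign follows in the same way.

The Gaussian bounds $y\le-\bar\Phi'(y)/\bar\Phi(y)\le y+1/y$ show that $h$ is the average of $(1+e^{-t})/2$ under the weight $\psi(v+t)k_\zeta(t)$, plus a term in $[0,1/\zeta]$. So $h\ge1/2$ always, and $h\to1$ uniformly for bounded $v$. Also $h\le C$ when $v$ is bounded above. Indeed, in that case $\psi(v+t)\le C\psi(v+t')$ for $t\le-1\le t'\le0$, while $\int e^{-t}k_\zeta$ is bounded and $k_\zeta$ has mass at least $1/4$ on $[-1,0]$.

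Finally, $a\partial_a\ln G=-2\psi_\zeta'/\psi_\zeta+ar'h$. Write $u=|a|/\sqrt z$, so that $v=-2\ln u+o(1)$, and set $\Psi_z(u)=G/M(z)$. There are $0<u_-<1$ and $u_+>3$ such that, for large $z$:
\begin{enumerate}
\item[(i)] $G/a^2$ is nondecreasing in $|a|$ for $u\le u_-$.
\item[(ii)] $a\partial_a\ln G\le C$ for $u\ge u_+$.
\item[(iii)] $\Psi_z\le C\min(1,u^2)$, and $\Psi_z\to e^{r_\infty}\Psi$ in $C^1$ on compact subsets of $(0,\infty)$, where $\Psi(u)=u^{-2}f(u^{-2})$.
\end{enumerate}

\emph{Step 3: the score as a clock.} For $z\ge0$, let $a(z)$ be the coupling of the first trial whose score exceeds $z$. Given the records up to level $z$ and the value of $a(z)$, that score has the law of $\ell$ conditioned on $\ell>z$. So $a(z)$ is a Markov jump process in $z$. It jumps at rate $h(a,z)$ to a point $a'$ with density proportional to
\begin{equation}
\varphi(a'-a)\,G(a',z).
\label{kernel}
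\end{equation}

Only finitely many jumps occur below any level $Z$. To check this, put $D=a^2A$. For $D\ge1$, Gaussian tails give $P(s<-Z\,|\,D)\ge cP(s<r_\infty\,|\,D)$. For $|a|\ge1$, Step 1 gives $P(D<1)\le CP(1\le D\le4)$. Thus $G(a,Z)\ge cG(a,0)$ for $|a|\ge1$. From any coupling, proposals with $|a'|<1$ are at most $C$ times as likely as those with $1\le|a'|\le2$. Each accepted trial therefore exceeds $Z$ with conditional probability bounded below.

Let $\E$ denote the average over Eq.~\eqref{kernel}, with $a>0$ by symmetry. By (iii) and a first-order expansion of $\Psi_z$, uniformly for $u$ in compact subsets of $(0,\infty)$,
\begin{equation}
\E(a'-a)=\frac{\sigma_a^2\,\Psi'(u)/\Psi(u)+o(1)}{\sqrt z},\qquad\E(a'-a)^2=\sigma_a^2+o(1),
\label{moments}
\end{equation}
and $a'-a$ has a density at most $C\varphi$.

\medskip\emph{Step 4: tightness.} Let $U=U_-+U_+$, where $U_+(u)=(u-u_+)_+^2$ and $U_-\ge0$ is smooth, equals $1/u$ on $(0,1]$, and vanishes on $[2,\infty)$. With $u'=|a'|/\sqrt z$, the generator of $u(z)$ acts as
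\[
z\mathcal GU=-\tfrac12uU'(u)+zh\,[\E U(u')-U(u)].
\]
We claim that $z\mathcal GU\le C-U$ for all $u$ and all $z\ge z_0$, with $z_0$ large. There are three regions.

\emph{Large $u\ge u_++1$.} The function $Q(a)=(|a|-u_+\sqrt z)_+^2=zU_+$ is convex. Gaussian integration by parts and (ii) give
\[
\E Q(a')-Q(a)\le\E[(a'-a)Q'(a')]=\sigma_a^2\,\E[Q''(a')+Q'(a')\,\partial_a\ln G(a',z)]\le C.
\]
Bound the normalization of Eq.~\eqref{kernel} from below using the interval $[3\sqrt z,3\sqrt z+1]$. Since $U_-\Psi_z\le C$ and $a\ge4\sqrt z$, this gives $\E U_-(u')\le e^{-cz}$. The claim follows from $h\le C$ and $-uU'/2\le-U$.

\emph{Small $u\le u_1$,} where $u_1\le u_-/2$ will be chosen below. Put $a_-=u_-\sqrt z$. Bounding the normalization using $[2a_-/3,2a_-/3+1]$ gives $\E[U(u');|a'|>a_-]\le e^{-cz}$. On $|a'|\le a_-$, property (i) shows that the conditional law of $|a'|$ stochastically dominates the one obtained from the weight $a'^2\varphi(a'-a)$. Under that weight on the whole line, $|a'|>a_-$ has probability at most $e^{-cz}$, and the mean of $1/|a'|$ is at most $(a^2+\sigma_a^2)^{-1/2}$ by Cauchy--Schwarz. Since $U(u)=\sqrt z/a$,
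\[
\E U(u')-U(u)\le-U(u)\Big(1-\frac{a}{\sqrt{a^2+\sigma_a^2}}\Big)+e^{-cz}\le-\frac{c\,U(u)}{1+u_1^2z},
\]
with $c$ independent of $u_1$. Here $-uU'/2=U/2$ and $h\ge1/2$. So $z\mathcal GU\le-U$ once $u_1$ is small and $z$ is large.

\emph{Intermediate $u\in[u_1,u_++1]$.} Here $U$ is bounded and $U'$ is locally Lipschitz. Taylor's formula and Eq.~\eqref{moments} give $z\mathcal GU\le C$. Distant jumps are negligible because $U\Psi_z\le C(1+u^2)$. This proves the claim.

Conditionally on $a(z_0)$, the process $zU(u(z))-Cz$ is therefore a supermartingale. Hence the laws of $u(z)$, $z\ge z_0$, are tight in $(0,\infty)$. The maximal inequality for the nonnegative supermartingale $zU+C(L-z)$ on $[z_0,L]$ also gives
\begin{equation}
\lim_{K\to\infty}\ \limsup_{L\to\infty}\ P\Big[\sup_{z\le L}|a(z)|>K\sqrt L\Big]=0.
\label{sup}
\end{equation}

\emph{Step 5: the limit.} Use the time $\tau=\ln z$. By Eq.~\eqref{moments} and $h\to1$, the drift and variance of $u$ converge locally uniformly to those of
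\[
du=\Big(\sigma_a^2\frac{\Psi'(u)}{\Psi(u)}-\frac u2\Big)d\tau+\sigma_a\,d\mathcal W,
\]
with $\mathcal W$ a Wiener process, and the jumps vanish. The speed density of this diffusion is $\pi(u)\propto\Psi(u)^2e^{-u^2/2\sigma_a^2}$. It is integrable, while the scale density $1/\pi$ is not integrable at either end. So the diffusion does not explode, and it relaxes to $\pi$ uniformly over compact sets of initial points.

Apply the diffusion approximation theorem \cite{EK}, localized to compact sets, starting from the tight laws at $z=Le^{-\tau_0}$. Let $L\to\infty$ and then $\tau_0\to\infty$. It follows that $(u(Le^\tau))_{|\tau|\le1}$ converges in law to the stationary diffusion, whose paths are continuous.

It remains to show that the score $Z_N$ stored after $N$ trials satisfies $Z_N/L\to1$ in probability. The upper bound follows from $G(a,z)\le e^{r_\infty-z}$ and a union bound. For the lower bound, fix $\epsilon\in(0,1)$ and $K$, and take $0<\delta<1$ with $\delta^2<\epsilon\sigma_a^2$. From any $|a|\le K\sqrt L$, a proposal has $|a'|/\sqrt L\in[\delta,K+1]$ with probability at least $N^{-\epsilon/2}$ for large $N$. By (iii), its score then exceeds $(1-\epsilon)L$ with probability at least $cN^{-1+\epsilon}/L$. The probability of $N$ consecutive failures from such couplings tends to zero, and Eq.~\eqref{sup} removes the restriction on $|a|$.

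Since $a_N=a(Z_N-)$, we conclude that $|a_N|/\sqrt L$ converges in law to $\pi$. Now $\Sigma(a)=\langle A\rangle a^2$, and the change of variable $R=u^{-2}$ turns $\pi$ into Eq.~\eqref{limit}. \hfill$\square$

\section*{S3. The score with apparent dissipation}

\emph{The mean.} Let $\bm\Gamma$ be the covariance matrix of $\bm X$, with entries $V$, $aW$ and $1+a^2W$, and let $\bm v=\bm b-\nabla\ln p$. Stationarity makes $\langle\bm v\bm X^T\rangle$ antisymmetric, and $\langle v_yx\rangle=aq$. Therefore
\[
v_x=-aq(\bm\Gamma^{-1}\bm X)_y,\qquad v_y=aq(\bm\Gamma^{-1}\bm X)_x,\qquad
\dot S_{xy}=\langle|\bm v|^2\rangle=\frac{a^2q^2(V+1+a^2W)}{V+a^2Wq},
\]
and $\langle\ell_{\rm tr}\rangle=T(\mu I_{xy}-\dot S_{xy})$. From $\ln(1+t)\le t$ we get $\mu_cI_{xy}\le\dot S_{xy}$, with equality to leading order in $a$. For $\gamma<1$ this gives
\begin{equation}
\langle\ell_{\rm tr}\rangle\le-c\Sigma,\qquad\langle\ell_{\rm tr}\rangle=-(1-\gamma)g\Sigma\,[1+O(a^2)].
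\label{mean}
\end{equation}

\emph{The spectrum.} The score is a quadratic functional of the Gaussian noises. It can therefore be written as $\langle\ell_{\rm tr}\rangle+\frac12\sum_j\kappa_j(\xi_j^2-1)$, where the $\kappa_j$ are the eigenvalues of a symmetric Hilbert--Schmidt operator \cite{Janson}. Whenever all $\beta\kappa_j<1$,
\begin{equation}
\ln\langle e^{\beta\ell_{\rm tr}}\rangle=\beta\langle\ell_{\rm tr}\rangle-\tfrac12\sum_j[\ln(1-\beta\kappa_j)+\beta\kappa_j].
\label{cgf}
\end{equation}
The top eigenvalue $\kappa(a)$ is continuous in $a$. It is the supremum, over deterministic paths, of the quadratic part of the score divided by the action $\frac12\int(\xi_x^2+\xi_y^2+\xi_\eta^2)\,dt$.

Write $\ell_{\rm tr}=Y+B$, where $B=\ln p(\bm X_0)-\ln p(\bm X_T)$ and $Y$ is Eq.~\eqref{tr} with $\bm v$ in place of $\bm b$. The operator of $B$ is a difference of two orthogonal projections of rank two. It has rank at most four and norm at most one.

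\medskip\emph{Proof of Theorem 4(a).} At $a=0$ we have $Y=0$, and
\begin{equation}
\kappa(0)^2=\max\big\{1-\langle x_0x_T\rangle^2/V^2,\ 1-e^{-2T}\big\}<1,
\label{kzero}
\end{equation}
because the autocorrelation of $x$ is positive. For large $|a|$, take a smooth $k\not\equiv0$ supported in $(0,T)$ and the path $\eta=0$, $x=k-\dot k$, $y=ak$. Its action is $a^2\int\dot k^2+O(1)$. Since $b_y=ax-y$, we have $-\int b_y\,dy=a^2\int\dot k^2$. The other terms of the score are $O(1)$, because $(\eta,x,y/a)$ tends to $(\eta,x,w)$ and the covariance of $(x,w)$ is nonsingular. Thus $\liminf_{|a|\to\infty}\kappa(a)\ge1>\kappa(0)$.

We can now choose $0<a_*<a_1$ and $\beta_0>\beta_1>0$ such that, for $z\ge0$,
\[
P_a(\ell_{\rm tr}>z)\le Ce^{-\beta_0z}\quad(|a|\le a_*),\qquad
P_a(\ell_{\rm tr}>z)\ge ce^{-\beta_1z}\quad(a_1\le|a|\le a_1+1).
\]
The first bound follows from Eq.~\eqref{cgf}. The second follows by isolating the top mode and applying Chebyshev's inequality to the rest.

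Let $m_0$ and $m_1$ count the trials in these two sets. From any coupling, the first set is proposed at most $C$ times as often as the second. If $m_0\to\infty$, L\'evy's conditional Borel--Cantelli lemma gives $m_0\le Cm_1$ eventually. By the ordinary Borel--Cantelli lemma, the best score in the first set is at most $[1+o(1)]\beta_0^{-1}\ln m_0$, and the best in the second is at least $[1-o(1)]\beta_1^{-1}\ln m_1$. So the record eventually stays outside the first set. If $m_0$ is bounded, the same holds because every record is broken in finite time. \hfill$\square$

\medskip\emph{Proof of Theorem 4(b).} Up to a constant, $Y$ is a combination of the integrals $\int X_iX_j\,dt$ and $\int X_i\circ dX_j$, with coefficients $O(|a|)$. Each integral has variance $O(T)$. Each has an operator of norm $O(1)$, because the stable linear equations \eqref{model} bound $\int(|\bm X|^2+|\dot{\bm X}|^2)\,dt$ by a constant times the action. Hence ${\rm var}\,Y\le C\Sigma$. By the min--max principle, all but at most four eigenvalues of $\ell_{\rm tr}$ have modulus at most $C|a|$, and those four have modulus at most $1+C|a|$.

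For a small fixed $\beta>0$, Eqs.~\eqref{mean} and \eqref{cgf} now give $\ln\langle e^{\beta\ell_{\rm tr}}\rangle\le C-c\Sigma$. So for a large fixed $K$, with high probability no trial with $\Sigma>KL$ has a positive score. For the remaining trials, $a^2=O(L/T)\to0$.

To first order in $a$,
\[
Y-\langle Y\rangle=a\Big(\frac{\mu W}{V}\int_0^Txn\,dt-g\int_0^Tx\circ dn+q\,[xn]_0^T\Big),
\]
with an error of standard deviation $O(a^2\sqrt T)$. Since $\int_0^\infty e^{-t}\langle x_0x_t\rangle\,dt=W$, the two integrals have variances $2WT+O(1)$ and $2qT+O(1)$. They are uncorrelated: $x$ and $n$ are independent stationary scalar Gaussian processes, hence jointly reversible, and the integrals have opposite parity under time reversal. Using $\mu=2\gamma gqV/W^2$,
\[
{\rm var}\,Y=2g^2(1+4\gamma^2q/W)\,\Sigma\,[1+o(1)]=2\rho^2\,\frac\Sigma\chi\,[1+o(1)].
\]
Put $\nu=\Sigma/(\chi L)$ and recall that $(1-\gamma)g=\rho/\chi$. For fixed $|\beta|<1$, the four exceptional eigenvalues contribute $O(1)$ to Eq.~\eqref{cgf}. Expanding the others to second order gives, uniformly for $\Sigma\le KL$,
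\begin{equation}
L^{-1}\ln\langle e^{\beta\ell_{\rm tr}}\rangle=\nu\,\beta\rho\,(\beta\rho-1)+o(1).
\label{md}
\end{equation}

\emph{Case $\rho>1$.} Fix $\epsilon>0$. Chernoff's bound at $\beta=(1+\delta)/\rho<1$ gives
\[
L^{-1}\ln P_a[\ell_{\rm tr}\ge\rho(1-\epsilon')L]\le-1+\delta(\nu-1)+\nu\delta^2+(1+\delta)\epsilon'+o(1).
\]
For $|\nu-1|\ge\epsilon$, take $\delta$ of small fixed modulus and of sign opposite to $\nu-1$, and then $\epsilon'>0$ smaller still. The right side is below $-1$ by a fixed margin. So with high probability no such trial reaches $\rho(1-\epsilon')L$.

Next take $\Sigma\in[\chi L,\chi L+1]$ and $t\in(1-\epsilon'/2,1)$. Tilt the law of the score by $e^{\beta\ell_{\rm tr}}$ with $\beta=t/\rho$. By Eq.~\eqref{md}, $\ell_{\rm tr}/L$ concentrates at $\rho(2t-1)>\rho(1-\epsilon')$ under the tilted law. Undoing the tilt gives $P_a[\ell_{\rm tr}\ge\rho(1-\epsilon')L]\ge N^{-t^2-o(1)}$. These couplings are proposed with probability at least $c/\sqrt{TL}=N^{-o(1)}$ at every trial. Since $t^2<1$, the level is reached with high probability, and the winner has $|\nu-1|<\epsilon$.

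\emph{Case $\rho<1$.} For $0<\beta<1$, Eq.~\eqref{md} gives
\[
L^{-1}\ln P_a[\ell_{\rm tr}\ge(1-\epsilon')L]\le-\beta(1-\epsilon')-\nu\beta\rho(1-\beta\rho)+o(1).
\]
For $\nu\ge\epsilon$, this is below $-1$ by a fixed margin when $\beta$ is close to one and $\epsilon'$ is small. On the other hand, couplings with $\Sigma\le1$ are proposed with probability at least $c/\sqrt T=N^{-o(1)}$. Their scores have bounded mean and variance, and their top eigenvalue is $\kappa(0)+O(|a|)\to1$ by Eq.~\eqref{kzero}. Isolating that mode gives $P_a[\ell_{\rm tr}\ge(1-\epsilon')L]\ge N^{-1+\epsilon'-o(1)}$. So the level is reached with high probability, and the winner has $\nu<\epsilon$. \hfill$\square$

\end{document}
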